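# A single non-Euclidean summand destroys strong convergence of the proximal point method for linear null point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, the proximal point method converges strongly for every linear maximal monotone operator, so linear problems need no Halpern anchor. We prove that this property is isometrically rigid. Let $X$ be a reflexive, smooth and strictly convex Banach space, and consider on $X\oplus_2\ell_2$ the method generated by $\frac12\|\cdot\|^2$ with a constant step size. It converges strongly for all linear maximal monotone operators if and only if $X$ is a Hilbert space. In every other case, even if $\dim X=2$, some compact linear monotone operator has an orbit that tends weakly to zero while losing an arbitrarily small fraction of its norm. The characterization holds for all reflexive, smooth and strictly convex $\ell_2$-sums of infinitely many nonzero spaces. In contrast, bounded sectorial operators give strong convergence in every smooth, uniformly convex space.

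**Mathematics Subject Classification:** 47H05, 47J25, 46C15, 46B20.

**Keywords:** Split null point problem, proximal point method, Bregman distance, Halpern method, characterization of Hilbert spaces.

## 1. Introduction

Let $E$ be a real reflexive, smooth and strictly convex Banach space. The gradient $J:E\to E^*$ of $g=\frac12\|\cdot\|^2$ is a bijection whose inverse is the gradient of $g^*$. The Bregman distance of $g$ is
$$D(z,x)=g(z)-g(x)-\langle z-x,Jx\rangle .$$
Given a maximal monotone $B:E\to2^{E^*}$, a step size $\lambda>0$ and $x_0\in E$, the proximal point method is
$$Jx_n+\lambda Bx_n\ni Jx_{n-1},\qquad n\ge1. \tag{1.1}$$
We call $B$ *linear* if its graph is a linear subspace.

The split null point problem of Byrne, Censor, Gibali and Reich [5] asks for $x$ with $0\in B_1x$ and $0\in B_2Kx$, where $K$ is bounded and linear. Abass, Ugwunnadi and Narain [1] treat it in Banach spaces, with an additional forward operator $A_1$. They obtain strong convergence by means of a Halpern anchor. If the anchor, the inertia and the relaxation are removed from their scheme, and $A_1=0$, $B_2=0$, then (1.1) remains.

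For nonlinear operators the anchor cannot be dropped, as the Hilbert space examples of Güler [7] and Hundal [8] show. For linear operators in Hilbert space it is superfluous [2, 4]. Several linear problems can also be solved without an anchor in Banach spaces. Examples are operator equations, by the Landweber method [14], and intersections of two subspaces with closed sum, by alternating Bregman projections [3]. For (1.1) itself, weak convergence is known when $E$ is uniformly convex and uniformly smooth and $J$ is weakly sequentially continuous [10].

**Question.** Can the anchor be dropped for linear null point problems, at least when the geometry is sufficiently close to that of a Hilbert space?

The answer is negative even for norms that differ from a Hilbert norm arbitrarily little, and in only two coordinates.

**Theorem 1.1.** *Let $E$ be reflexive, smooth and strictly convex, and suppose that it is the $\ell_2$-sum of an infinite sequence of nonzero Banach spaces, for instance $E=X\oplus_2\ell_2$. For each $\lambda>0$ the following are equivalent.*

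1. *The norm of $E$ comes from an inner product.*
2. *The sequence (1.1) converges strongly for every linear maximal monotone $B$ and every $x_0$.*
3. *The sequence (1.1) converges strongly for every compact linear monotone $B:E\to E^*$ and every $x_0$.*

The contributions of this paper are the following.

1. A counterexample is constructed whenever $E^*$ contains an isometric copy of $Y\oplus_2\ell_2$ with $Y$ a non-Euclidean plane (Theorem 3.2). No second derivative, and no modulus of convexity or smoothness, is assumed.
2. Strong convexity of $g$, Lipschitz continuity of $J$ and weak sequential continuity of $J$ together do not give strong convergence for linear operators (Example 4.1).
3. No counterexample exists among bounded sectorial operators on a smooth, uniformly convex space (Proposition 3.3).

In Hilbert space, (1.1) damps each frequency of a linear operator separately. We use the non-Euclidean plane to pass almost all the energy of an oscillation to one of about half the frequency, before the damping takes effect. This is then repeated forever.

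The mechanism is parametric frequency conversion [13]. Chains of resonant energy transfers were used for evolution equations, towards high frequencies, in [6, 15]. We make an approximate chain exact by storing the required corrections in the initial point, in the spirit of the incoming channels of scattering theory [12].

## 2. Preliminaries

Complex spaces are regarded as real ones, with $\langle a,b\rangle=\operatorname{Re}a\bar b$ on $\mathbb C$. We write $\Delta a^n=a^n-a^{n-1}$.

**Lemma 2.1** ([2, 4]). *If $E$ is a Hilbert space and $B$ is linear and maximal monotone, then (1.1) converges strongly.*

*Proof.* The linear map $T=(I+\lambda B)^{-1}$ satisfies $\|Tx\|^2+\|x-Tx\|^2\le\|x\|^2$. Hence $T^n(I-T)x\to0$ for every $x$. Now use $E=\ker(I-T)\oplus\overline{\operatorname{ran}}(I-T)$. ∎

Let $\psi$ be half the square of a smooth, non-Euclidean norm on the real plane $\mathbb C$. For $\mu\ge1$ consider its Moreau envelope
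$$\psi_\mu(v)=\min_s\Big\{\psi(s)+\frac{|v-s|^2}{2\mu}\Big\},\qquad F_\mu=\nabla\psi_\mu .$$
It is convex, even and $2$-homogeneous, and $0\le\psi_\mu(v)\le|v|^2/2$. The map $F_\mu$ is $1$-Lipschitz, and
$$f=\nabla\psi(s)\iff f=F_\mu(s+\mu f). \tag{2.1}$$
Put $\Psi=\psi_2$ and $F=F_2$. By (2.1), $F_\mu(v)=F(v+(2-\mu)F_\mu(v))$, so
$$|F_\mu(v)-F(v)|\le|2-\mu|\,|v|. \tag{2.2}$$

Since $\Psi^*=\psi^*+|\cdot|^2$, the function $\Psi$ is not a quadratic form. Thus, if $p_n$ are the Fourier coefficients of $t\mapsto\Psi(e^{it})$, then $p_m\ne0$ for some even $m\ge4$. Fix such an $m$. After rotating the coordinate in $\mathbb C$, we may assume that
$$-\tfrac18m(m^2-4)p_m=iq\qquad\text{with }q>0 .$$

**Lemma 2.2.** *Put $\alpha=2\theta+(m-1)\varphi$, and let $[\,\cdot\,]$ denote the mean over $(\theta,\varphi)\in\mathbb T^2$. For small real $a,b$ and $v=e^{i\varphi}+ae^{i\alpha}+be^{i\theta}$,*
$$[e^{-i\alpha}F(v)]=2p_0a+iqb^2+O(|a|^3+|b|^3),$$
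$$[e^{-i\theta}F(v)]=2p_0b-2iqab+O(|a|^3+|b|^3).$$

*Proof.* For complex $a,b$ let $Q(a,b)=[\Psi(v)]$. The two means are the partial gradients $2\partial_{\bar a}Q$ and $2\partial_{\bar b}Q$.

Write $v=e^{i\varphi}(1+y)$. For small $a,b$, the map $\varphi\mapsto t=\varphi+\arg(1+y)$ is a diffeomorphism of the circle, depending smoothly on $(\theta,a,b)$. Also $\Psi(v)=|1+y|^2\Psi(e^{it})$. After this change of variable, $Q$ is the integral of $\Psi(e^{it})$ against a smooth kernel. Therefore $Q$ is $C^\infty$ near $0$, and its Taylor coefficients are continuous linear functionals of $\Psi|_{\mathbb T}\in C(\mathbb T)$.

Shifting $\theta$ gives $Q(e^{2i\tau}a,e^{i\tau}b)=Q(a,b)$. So the only monomials of degree at most three are $1,|a|^2,|b|^2,\bar ab^2,a\bar b^2$. By density, their coefficients can be computed with $\Psi|_{\mathbb T}$ replaced by $e^{int}$. In that case $\Psi(v)$ becomes
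$$e^{in\varphi}(1+y)^{1+n/2}(1+\bar y)^{1-n/2}.$$
The coefficients of $|a|^2$ and $|b|^2$ in its mean vanish unless $n=0$, when they equal $1$. The coefficient of $\bar ab^2$ vanishes unless $n=m$, when it equals $\binom{1+m/2}{2}(1-m/2)=-m(m^2-4)/16$. Thus
$$Q=p_0(1+|a|^2+|b|^2)+\operatorname{Re}(iq\,\bar ab^2)+O(|a|^4+|b|^4).$$
As $Q$ is smooth, this expansion may be differentiated. ∎

The next lemma stores a signal in the initial state of a monotone linear system.

**Lemma 2.3.** *Let $l,L\ge1$ be integers and let $\beta\in\mathbb C$ with $d=\operatorname{Re}\beta>0$. On $\mathbb C\times\mathbb C^{L+1}$ define*
$$M(h,r)=\big(\beta h-\sqrt{d/l}\;r(0),\ \Lambda r\big),\qquad(\Lambda r)(t)=\frac{r(t)-r(t+1)}l,$$
*where $0\le t\le L$ and $r(L+1)=0$.*

(i) *$\langle M\zeta,\zeta\rangle>0$ for all $\zeta\ne0$.*

(ii) *Let $(u^n)_{n\ge0}$ vanish for $n>lL$. Put $r^0(t)=\sqrt{l/d}\;u^{lt}$ and $r^n=(I+\Lambda)^{-n}r^0$. Then $\sqrt{d/l}\;r^n(0)=\mathbb E\,u^{Z_n}$, where $Z_n$ is a nonnegative integer random variable with*
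$$\mathbb EZ_n=n,\qquad\operatorname{Var}Z_n=(l+1)n,\qquad\mathbb P(Z_n\le n/8)\le e^{-n/(4l)} .$$

*Proof.* We have $2l\langle\Lambda r,r\rangle=|r(0)|^2+\sum_t|r(t)-r(t+1)|^2$. Hence
$$\langle M(h,r),(h,r)\rangle\ge\tfrac d2|h|^2+\tfrac1{2l}\sum_t|r(t)-r(t+1)|^2,$$
which proves (i).

If $S$ is the left shift, then $(I+\Lambda)^{-1}=\sum_{t\ge0}l(l+1)^{-t-1}S^t$. These weights form a geometric law with mean $1/l$ and variance $(l+1)/l^2$. Let $Z_n/l$ be a sum of $n$ independent variables with this law. Then $\mathbb E\,2^{-Z_n/l}=(1+\frac1{2l})^{-n}$, and Markov's inequality gives the tail bound. ∎

## 3. Main result

**Assumption 3.1.** The space $E$ is reflexive, smooth and strictly convex. Its dual $E^*$ contains an isometric copy of $Y\oplus_2\ell_2$, where $Y$ is a two-dimensional normed space that is not Euclidean.

**Theorem 3.2.** *Under Assumption 3.1, let $\lambda>0$ and $\varepsilon>0$. There are a compact linear monotone operator $B:E\to E^*$ and a point $x_0$ such that the sequence (1.1) does not converge strongly and*
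$$1\le\|x_n\|\le1+\varepsilon\qquad\text{for all }n\ge0 .$$
*If $E=X\oplus_2\ell_2$ with $X$ not a Hilbert space, one can also arrange that $x_n\rightharpoonup0$.*

*Proof.* Identify $Y$ with $\mathbb C$ and put $\psi=\frac12\|\cdot\|_Y^2$. Since $E^*$ is smooth, Section 2 applies.

The construction runs in stages $k\ge k_0$, where $k_0$ is sufficiently large. All constants, and all $o(k)$ terms, depend only on $\psi$ and $m$. We write $a\lesssim b$ if $a\le k^Cb$ for such a constant $C$. In statements about a single mode of generation $l$, the factor is $l^C$. Put $W_k=k^{1/4}$, and write $W=W_k$ within stage $k$. Note that $2^{cW}$ eventually exceeds every power of $k$, for each $c>0$.

**Step 1. Modes and frequencies.** For each $l\ge k_0$ there are two modes of *generation* $l$: a main mode, labelled $l$, and an auxiliary mode, labelled $l'$. One further mode, labelled $0$, has generation $0$. The couplings are
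$$\kappa_l=2^{-l/20},\qquad\kappa_{l'}=l^{16}\kappa_l ,$$
and $\kappa_0\ge1$ is chosen so that $\sum_j\kappa_j^2=2$.

In stage $k$, a mode of generation $l$ is called

- *dormant* if $l>k+4W$;
- *steered* if $k-W\le l\le k+4W$;
- *old* if $l<k-W$.

The status of a mode can only change in this order, and mode $0$ is always old. If generation $l$ is steered in stage $k$, then $|W_l-W_k|\le1$.

Given $\rho_l\in[l^{-22},2l^{-22}]$, define frequencies by
$$\omega_{k_0}=2^{-k_0},\qquad\omega_{l'}=\rho_l\omega_l,\qquad\omega_l=2\omega_{l+1}+(m-1)\omega_{l'} . \tag{3.1}$$
Then $2^{-l-1}\le\omega_l\le2^{-l}$. Let $N_k=\lfloor2^{\sqrt k}\rfloor$. We claim that the $\rho_l$ can be chosen so that
$$|\omega_j-n_1\omega_{k+1}-n_2\omega_{k'}|\ge N_k^{-3}\omega_k \tag{3.2}$$
for all $k$, all $j\ne k'$ steered in stage $k$, and all integers $|n_1|,|n_2|\le N_k$. The only exceptions are $(j,n_1,n_2)=(k,2,m-1)$ and $(k+1,1,0)$.

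Choose the $\rho_l$ independently and uniformly, and divide (3.2) by $\omega_k$. The ratios $\omega_{k+1}/\omega_k$ and $\omega_{k'}/\omega_k$ are linearly independent affine functions of $\rho_k$ alone.

- If $j\in\{k,k+1\}$, the resulting expression is a nonzero affine function of $\rho_k$ with coefficients in $\frac12\mathbb Z$.
- Otherwise $\omega_j/\omega_k$ is monotone in some $\rho_l$ with $l\ne k$, and its derivative has modulus at least $2^{-4W-1}$. Take $l=k+1$ if $j>k+1$ is a main mode. In the remaining cases take $l$ to be the generation of $j$.

So each inequality fails with probability $\lesssim2^{4W}N_k^{-3}$. Stage $k$ has $\lesssim N_k^2$ inequalities. The total probability of failure is less than $1$ for large $k_0$, which proves the claim.

For $j\ne0$ of generation $l$, put
$$\sigma_l=q\,l^{-2}\omega_l\kappa_{l+1}^2,\qquad d_j=l^{-2}\sigma_l,\qquad\beta_j=d_j-\frac{i\omega_j}{1+2p_0\kappa_j^2},$$
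and let $\beta_0=d_0=1$. For $j\neq0$ we have
$$|\beta_j|\le2\omega_j,\qquad\kappa_j^2/d_j\lesssim2^l,\qquad|\beta_j\kappa_j|^2/d_j\lesssim2^{-l}. \tag{3.3}$$

We shall construct a solution of
$$\Delta z_j^n=-\beta_j(z_j^n+\kappa_jf_n)+e_j^n,\qquad f_n=\nabla\psi\Big(\sum_j\kappa_jz_j^n\Big), \tag{3.4}$$
where $e_0=0$ and every other $e_j$ is supplied by Lemma 2.3.

**Step 2. An approximate solution.** Let $\vartheta_k$ solve
$$\vartheta'=\sigma_k(\sin\vartheta+k^{-2}),\qquad\vartheta(0)=0,$$
until it reaches $\pi/2$, and keep it constant afterwards. Put $P_k=\lceil2^{k+k^{3/4}}\rceil$. Let $T_k$ be the first multiple of $P_k$ at which $\vartheta_k=\pi/2$. Then
$$T_k\asymp\sigma_k^{-1}\log k\asymp2^{1.1k}k^2\log k,\qquad T_k\kappa_k^2\lesssim2^k,\qquad P_k\sigma_k=2^{-k/10+o(k)} .$$
Let $t_{k_0}=0$ and $t_{k+1}=t_k+T_k$. Stage $k$ occupies the times $S_k=\{t_k+1,\dots,t_{k+1}\}$. We divide $S_k$ into consecutive *cells* of length $P_k$.

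For $n=t_k+t$ with $0\le t\le T_k$, set
$$a_k^n=\cos\vartheta_k(t),\qquad a_{k+1}^n=\sin\vartheta_k(t),$$
$$a_{k'}^n=k^{-14}\min\{1,\ k^{12}\sigma_kt,\ k^{12}\sigma_k(T_k-t)\},$$
and $a_j^n=0$ for all other modes. The definitions agree at the ends of the stages. Put
$$\hat z_j^n=a_j^ne^{i\omega_jn},\qquad\hat v_n=\sum_j\kappa_j\hat z_j^n,\qquad\hat f_n=F(\hat v_n).$$
On $S_k$ we have $|\hat f_n|\le|\hat v_n|\le3k^2\kappa_k$.

For any sequence $f=(f_n)$ and $j\ne0$, define the defect
$$\delta_j^n(f)=e^{-i\omega_jn}\big(\Delta\hat z_j^n+\beta_j(\hat z_j^n+\kappa_jf_n)\big).$$
Let $c_j(I,f)$ be its mean over a cell $I$, and let
$$\mathcal C_k(f)=\sum_{j\text{ steered}}\ \sum_{I\subset S_k}P_k\,|c_j(I,f)|^2/d_j .$$
We claim that
$$\mathcal C_k(\hat f)\le Ck^{-2}\log k. \tag{3.5}$$

Freeze the amplitudes $a_j^n$ on a cell. This changes $\hat f_n$ by at most $2^{-k/10+o(k)}\kappa_k$. By (3.1), the frozen $\hat f_n$ is a $Ck^2\kappa_k$-Lipschitz function on $\mathbb T^2$, evaluated at $(\theta,\varphi)=(\omega_{k+1}n,\omega_{k'}n)$. Replace this function by its Fejér mean of degree $N_k$ in each variable. The uniform error is $O(k^2\kappa_kN_k^{-1/2})$.

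Now multiply by $e^{-i\omega_jn}$, where $j\neq k'$ is steered, and average over the cell. Summing geometric series, the terms covered by (3.2) contribute $O(k^2\kappa_kN_k^5/(P_k\omega_k))$ in total. Consequently, up to an error $\kappa_k2^{-\sqrt k/3}$, the cell mean of $e^{-i\omega_jn}\hat f_n$ is

- the torus mean of the frozen function against $e^{-i\alpha}$, if $j=k$;
- its torus mean against $e^{-i\theta}$, if $j=k+1$;
- zero, for every other steered $j\ne k'$.

By (3.3), the modes of the last kind contribute $\lesssim2^{W-2\sqrt k/3}$ to $\mathcal C_k(\hat f)$.

For $j\in\{k,k+1,k'\}$, expansion of the defect gives
$$\delta_j^n(\hat f)=\Delta a_j^n-\frac{i\omega_j\kappa_j}{1+2p_0\kappa_j^2}\big(e^{-i\omega_jn}\hat f_n-2p_0\kappa_ja_j^n\big)+O(k^{-2}\sigma_k). \tag{3.6}$$
For $j=k'$, every term on the right is $O(k^{-2}\sigma_k)$.

Consider next a cell on which $a_{k'}^n\equiv k^{-14}$. The auxiliary mode then enters $\hat v_n$ with amplitude $R=k^2\kappa_k$. Use the homogeneity of $F$ and Lemma 2.2, with $a=\kappa_k\cos\vartheta/R$ and $b=\kappa_{k+1}\sin\vartheta/R$, where $\vartheta$ is the frozen angle. This gives
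$$c_k=-\sigma_k\sin\vartheta\,(\sin\vartheta+k^{-2})+\sigma_k\sin^2\vartheta+O(k^{-2}\sigma_k),$$
$$c_{k+1}=\sigma_k\cos\vartheta\,(\sin\vartheta+k^{-2})-\frac{2\omega_{k+1}}{\omega_k}\sigma_k\cos\vartheta\sin\vartheta+O(k^{-2}\sigma_k).$$
Both are $O(k^{-2}\sigma_k)$. Cell means of this size contribute $O(k^{-2}\sigma_kT_k)=O(k^{-2}\log k)$.

The remaining cells have total length $O(k^{-12}/\sigma_k)$. On them (3.6) is $O(k^4\sigma_k)$, so they contribute $O(k^{-2})$. This proves (3.5).

**Step 3. Storing the corrections.** The set
$$\mathcal F=\Big\{f\in\mathbb C^{\mathbb N}:\ \sum_{n\in S_k}|f_n-\hat f_n|^2\le2^{k-3W_k/2}\ \text{ for all }k\ge k_0\Big\}$$
is convex, and it is compact in the product topology. In Steps 3–5 we construct a continuous map $f\mapsto\tilde f$ of $\mathcal F$ into itself.

Fix $f\in\mathcal F$. By the Cauchy–Schwarz inequality, (3.3) and (3.5),
$$\mathcal C_k(f)\le2\,\mathcal C_k(\hat f)+k^C2^{W-k}2^{k-3W/2}\le Ck^{-2}\log k. \tag{3.7}$$
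Likewise, for a steered $j$ and a cell $I\subset S_k$,
$$\sum_{n\in I}|\delta_j^n(f)|\le2^{o(k)}\big(P_k\sigma_k+2^{-k}\kappa_k\sqrt{P_k2^k}\big)\le2^{o(k)}\kappa_k. \tag{3.8}$$

If $j$ is steered in stage $k$ and $n\in I\subset S_k$, put
$$u_j^n=2\sin^2\!\big(\pi(n-t_k)/P_k\big)\,c_j(I,f)\,e^{i\omega_jn}.$$
At all other times put $u_j^n=0$. On each cell where $j$ is steered, $e^{-i\omega_jn}u_j^n$ and $\delta_j^n(f)$ have the same sum. The envelope vanishes at the ends of the cells, so (3.8) gives
$$|u_j^n|\le2^{-k+o(k)}\kappa_k,\qquad|\Delta u_j^n|\le4^{-k}\qquad(n\in S_k). \tag{3.9}$$

For $j\ne0$ of generation $l$, apply Lemma 2.3 to $l$, $\beta_j$ and $u_j$. Choose $L=L_j$ so that $lL_j$ exceeds the last time at which $j$ is steered. We obtain an operator $M_j$, which does not depend on $f$, vectors $r_j^n$, and outputs
$$e_j^n=\sqrt{d_j/l}\;r_j^n(0).$$
A cell in which $j$ is steered contains at most $2P_k/l$ multiples of $l$. Hence, by (3.7),
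$$\sum_j|r_j^0|^2\le8\sum_k\mathcal C_k(f)\le C\sum_{k\ge k_0}k^{-2}\log k. \tag{3.10}$$

For $n\in S_k$ we claim that
$$|e_j^n-u_j^n|\le\begin{cases}2^{-1.4\,l}&\text{if $j$ is not old},\\2^{-1.4\,k}&\text{if $j$ is old}.\end{cases} \tag{3.11}$$
In the first case $u_j$ is globally $4^{-l+o(l)}$-Lipschitz and $n\le2^{1.1l+o(l)}$. The variance of $Z_n$ then bounds the error by $2^{-1.45l+o(l)}$.

In the second case $k>k_0+W$ and $n\ge2^k$. Since the stages grow geometrically, $u_j$ is $C4^{-k}$-Lipschitz on $[n/8,\infty)$. The error is therefore at most $C4^{-k}\sqrt{kn}+e^{-n/(4k)}\le2^{-1.4k}$.

**Step 4. The modes that are not old.** Put $z_j^0=\hat z_j^0$. Until $j$ becomes old, define $z_j^n$ by the first equation of (3.4), using the given sequence $f$. For $j$ of generation $l$, we claim that during this period
$$|z_j^n-\hat z_j^n|\le2^{-2W_l}. \tag{3.12}$$

The quantity $\xi^n=e^{-i\omega_jn}(z_j^n-\hat z_j^n)$ satisfies $\xi^0=0$ and
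$$\xi^n=\tau\xi^{n-1}+\frac{b^n}{1+\beta_j},\qquad\tau=\frac{e^{-i\omega_j}}{1+\beta_j},\qquad b^n=e^{-i\omega_jn}e_j^n-\delta_j^n(f).$$
Here $|\tau|\le1$, $|1-\tau|\lesssim2^{-1.1l}$ and $n\lesssim2^{1.1(l+W_l)}$. Summation by parts yields
$$|\xi^n|\le(1+n|1-\tau|)\max_{t\le n}|b^1+\dots+b^t|\lesssim2^{1.1W_l}\max_{t\le n}|b^1+\dots+b^t| .$$
There are three contributions to these partial sums.

- Replacing $e_j$ by $u_j$ costs at most $2^{-l/4}$, by (3.11).
- After this replacement, complete cells in which $j$ is steered contribute nothing. An incomplete one contributes at most $2^{o(l)}\kappa_l$, by (3.8).
- A stage $k$ in which $j$ is dormant contributes at most $|\beta_j\kappa_j|\sum_{S_k}|f_n|\lesssim2^{k-l}$, because $\sum_{S_k}|f_n|\lesssim2^k/\kappa_k$. Together these stages contribute $\lesssim2^{-4W_l}$.

Thus $|\xi^n|\lesssim2^{-2.9W_l}$, which proves (3.12).

Let $\mathcal O$ be the finite set of modes that are old in stage $k$. For $t_k\le n\le t_{k+1}$ put
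$$v_n=\sum_{j\notin\mathcal O}\kappa_jz_j^n .$$
Summing (3.12) over the generations $l\ge k-W$ gives
$$|v_n-\hat v_n|\lesssim2^{-W}\kappa_k. \tag{3.13}$$
Moreover,
$$|\Delta v_n|\le\sum_{j\notin\mathcal O}\kappa_j\big(|\beta_jz_j^n|+|\beta_j\kappa_jf_n|+|e_j^n|\big)\lesssim2^{-k}(\kappa_k+|f_n|)$$
by (3.9), (3.11) and (3.12). Therefore
$$\sum_{n\in S_k}|\Delta v_n|^2\lesssim2^{-k}. \tag{3.14}$$

**Step 5. The old modes.** Start mode $0$ at $z_0^0=0$. Every other mode keeps its current value at the moment it becomes old. For $n\in S_k$ and $j\in\mathcal O$, solve
$$\Delta z_j^n=-\beta_jh_j^n+e_j^n,\qquad h_j^n=z_j^n+\kappa_j\tilde f_n,\qquad\tilde f_n=\nabla\psi\Big(v_n+\sum_{j\in\mathcal O}\kappa_jz_j^n\Big). \tag{3.15}$$
After the $j$-th equation is divided by $\beta_j$, this is a continuous, strongly monotone equation in finitely many unknowns. It has a unique solution, which depends continuously on the data. This defines $\tilde f$.

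Each $e_j^n$, and each $z_j^n$ from Step 4, depends continuously on finitely many entries of $f$. The series for $v_n$ converges uniformly on $\mathcal F$. Hence $f\mapsto\tilde f$ is continuous in the product topology.

It remains to show that $\tilde f\in\mathcal F$. With all sums taken over $\mathcal O$, put
$$\mu=\sum\kappa_j^2,\qquad\Gamma=\sum\frac{\kappa_j^2}{d_j},\qquad y_n=\sum\kappa_jh_j^n,\qquad\mathcal D_n=\sum d_j|h_j^n|^2 .$$
Then $1\le\Gamma\lesssim2^{k-W}$ and $|y_n|^2\le\Gamma\mathcal D_n$. By (2.1),
$$\tilde f_n=F_\mu(v_n+y_n). \tag{3.16}$$

The function $V(z,v)=\frac12\sum|z_j|^2+\psi(v+\sum\kappa_jz_j)$ is jointly convex. It is $1$-strongly convex in $z$, with minimum value $\psi_\mu(v)$. Its gradient at $(z^n,v_n)$ is $(h^n,\tilde f_n)$. So the gap $G_n=V(z^n,v_n)-\psi_\mu(v_n)$ satisfies
$$0\le G_n\le\tfrac12\sum|h_j^n|^2 .$$
Convexity of $V$, the Lipschitz property of $F_\mu$, and (3.16) give
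$$\begin{aligned}\Delta G_n&\le\langle h^n,\Delta z^n\rangle+\langle\tilde f_n-F_\mu(v_n),\Delta v_n\rangle+\tfrac12|\Delta v_n|^2\\&\le-\mathcal D_n+\langle h^n,e^n\rangle+|y_n||\Delta v_n|+\tfrac12|\Delta v_n|^2 .\end{aligned}$$
By Young's inequality,
$$\Delta G_n+\tfrac12\mathcal D_n\le\eta_n:=2\Gamma|\Delta v_n|^2+\sum|e_j^n|^2/d_j. \tag{3.17}$$
Since $u_j^n=0$ for old modes, (3.11) and (3.14) show that $\sum_{S_k}\eta_n\lesssim2^{-W}$.

Let $G^{(k)}$ be the gap at the start of stage $k$, and let $d_*=\min_{\mathcal O}d_j$. We have $d_*T_k\ge3$, and (3.17) gives $(1+d_*)G_n\le G_{n-1}+\eta_n$. So the gap at the end of the stage is at most $\frac14G^{(k)}+\sum_{S_k}\eta_n$.

Enlarging $\mathcal O$ for the next stage does not change the argument of $\psi$. It therefore increases the gap by at most $\frac12|v_{t_{k+1}}|^2$ plus half the squared moduli of the newly old modes. This is $\lesssim2^{-W}$, by (3.12) and (3.13). Thus
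$$G^{(k+1)}\le\tfrac14G^{(k)}+k^C2^{-W_k},\qquad G^{(k_0)}\le C\kappa_{k_0}^2 .$$
Induction gives $G^{(k)}\lesssim2^{-W}$. Summing (3.17) over the stage, we obtain
$$\sum_{S_k}|y_n|^2\le\Gamma\sum_{S_k}\mathcal D_n\lesssim2^{k-2W}.$$

Finally, (3.16) and (2.2) give
$$|\tilde f_n-\hat f_n|\le|y_n|+|v_n-\hat v_n|+(2-\mu)|\hat v_n| ,$$
where $2-\mu\le2^{-k/10+o(k)}$. With (3.13), this shows that $\sum_{S_k}|\tilde f_n-\hat f_n|^2\lesssim2^{k-2W}$. For large $k_0$ the sum is therefore at most $2^{k-3W/2}$, so $\tilde f\in\mathcal F$.

By the Schauder–Tychonoff theorem, some $f\in\mathcal F$ satisfies $\tilde f=f$. For this $f$, both equations of (3.4) hold for all modes at all times.

**Step 6. The operator and its orbit.** Let
$$\mathcal H=\mathbb C\oplus_2\bigoplus_{j\ne0}\big(\mathbb C\times\mathbb C^{L_j+1}\big),$$
which we identify with the real space $\ell_2$. Let $M$ act as the identity on the first summand and as $M_j$ on the others. It is monotone by Lemma 2.3. It is compact, because the blocks are finite-dimensional and $\|M_j\|\le C/l$ in generation $l$.

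For $\zeta=(z,r)\in\mathcal H$, define
$$U\zeta=\Big(\sum_j\kappa_jz_j,\ \zeta\Big)\in Y\oplus_2\ell_2\subset E^*,$$
$$\Phi(\zeta)=\tfrac12\|U\zeta\|^2=\tfrac12|\zeta|^2+\psi\Big(\sum_j\kappa_jz_j\Big).$$
By (3.10) and (3.12), the points $\zeta^n=(z^n,r^n)$ belong to $\mathcal H$. Equation (3.4) and the recursion for $r_j^n$ say exactly that
$$\zeta^n+M\nabla\Phi(\zeta^n)=\zeta^{n-1}.$$

Put $B=\lambda^{-1}UMU^*$ and $x_n=J^{-1}U\zeta^n$. The operator $B$ is compact, linear and monotone, hence maximal monotone. The chain rule gives $\nabla\Phi(\zeta^n)=U^*x_n$. Applying $U$ to the last display yields (1.1).

By convexity,
$$\Phi(\zeta^n)+\langle M\nabla\Phi(\zeta^n),\nabla\Phi(\zeta^n)\rangle\le\Phi(\zeta^{n-1}). \tag{3.18}$$
Thus $\|x_n\|=\sqrt{2\Phi(\zeta^n)}$ is nonincreasing. By (3.12), $|z_k^{t_k}|\to1$, so $\|x_n\|\ge1$ for all $n$. By (3.10), for large $k_0$,
$$\|x_0\|^2=1+|r^0|^2+2\psi(\kappa_{k_0})\le(1+\varepsilon)^2 .$$

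The coordinate of $U^*x_{t_k}$ in mode $k$ is $z_k^{t_k}+\kappa_kf_{t_k}$. Its modulus tends to $1$, since $f$ is bounded. Hence $(U^*x_n)$ is not relatively compact, and $(x_n)$ does not converge strongly.

Finally, let $E=X\oplus_2\ell_2$ and take $Y\subset X^*$. Then $x_n=(J_X^{-1}s_n,\zeta^n)$, where $s_n=\sum_j\kappa_jz_j^n$. By (3.18) and Lemma 2.3(i), every block of the bounded sequence $\nabla\Phi(\zeta^n)$ tends to zero. Hence
$$s_n+2f_n=\sum_j\kappa_j(z_j^n+\kappa_jf_n)\to0 .$$
Now (2.1) gives $f_n\to0$. Therefore $s_n\to0$ and $\zeta^n\rightharpoonup0$, so $x_n\rightharpoonup0$. ∎

*Proof of Theorem 1.1.* Lemma 2.1 shows that (1) implies (2), and clearly (2) implies (3).

If (1) fails, some summand is not a Hilbert space. By the Jordan–von Neumann theorem, its dual contains a non-Euclidean plane $Y$. Choose one unit vector in the dual of each other summand. Together with $Y$, these vectors span an isometric copy of $Y\oplus_2\ell_2$ in $E^*$. By Theorem 3.2, (3) fails. ∎

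In the construction, rotation dominates damping: $\omega_j/d_j\to\infty$. The next result shows that some such domination is necessary. Its last step uses an argument of Jones [9].

**Proposition 3.3.** *Let $E$ be smooth and uniformly convex. Let $B:E\to E^*$ be bounded, linear, monotone and sectorial, in the sense that for some $C$*
$$|\langle y,Bx\rangle|\le C\langle x,Bx\rangle^{1/2}\langle y,By\rangle^{1/2}\qquad(x,y\in E).$$
*Then (1.1) converges strongly to the minimizer $z$ of $D(\cdot,x_0)$ on $\ker B$.*

*Proof.* The hypothesis gives $\ker B=\ker B^*$. Since $Jx_0-Jz$ annihilates $\ker B$, it lies in $\overline{\operatorname{ran}}\,B$.

Put $a_n=\langle x_n,Bx_n\rangle^{1/2}$. The three-point identity gives $D(z,x_n)+\lambda a_n^2\le D(z,x_{n-1})$. So $(x_n)$ is bounded and $\sum a_n^2<\infty$. Summing (1.1), we obtain
$$D(z,x_n)\le\langle x_n-z,Jx_n-Jz\rangle\le\langle x_n-z,Jx_0-Jz\rangle+C\lambda\,a_n\sum_{t\le n}a_t .$$
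The first term on the right tends to zero, because $\langle x_n-z,By\rangle\to0$ for each $y$. The second is $O(\sqrt n\,a_n)$, whose lower limit is zero.

As $D(z,x_n)$ is nonincreasing, it tends to zero. In a smooth, uniformly convex space this implies $x_n\to z$ [11]. ∎

**Remark 3.4.**

(i) The examples in [7, 8] use nonlinear operators in Euclidean geometry. In Theorem 3.2 the operator is linear, and the only nonlinearity is that of $J$. When $E=X\oplus_2\ell_2$, the component of the orbit in the non-Euclidean summand even tends to zero in norm.

(ii) The results concern the function $\frac12\|\cdot\|^2$, a constant step size, and the iteration without inertia or relaxation. We do not decide whether the equivalence in Theorem 1.1 holds in every infinite-dimensional reflexive, smooth and strictly convex space.

## 4. Examples

**Example 4.1.** For $\eta>0$, renorm $\ell_2$ by
$$\|x\|^2=\sum_{n\ge1}x_n^2+\eta\sqrt{x_1^4+x_2^4}.$$
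The function $g=\frac12\|\cdot\|^2$ is strongly convex and has a Lipschitz gradient, so it meets the requirements on Bregman functions in [1]. The duality map is weakly sequentially continuous, and it agrees with the identity in all coordinates but two. The norm is within a factor $\sqrt{1+\eta}$ of the Hilbert norm.

The first two coordinates span a non-Euclidean plane. By Theorem 3.2, for every $\eta>0$ some compact linear monotone operator has an orbit (1.1) that converges weakly but not strongly. For $\eta=0$ no such operator exists.

**Example 4.2.** Let $X\ne\{0\}$ be uniformly convex and uniformly smooth. Both $\ell_2(X)$ and $L_2([0,1];X)$ satisfy the hypotheses of Theorem 1.1; for the latter, partition $[0,1]$ into countably many intervals. In either space, (1.1) converges strongly for all linear maximal monotone operators if and only if $X$ is a Hilbert space. In particular, strong convergence can fail in $L_2([0,1];L_p[0,1])$ for every $1<p<\infty$ with $p\ne2$.

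## References

[1] Abass, H.A., Ugwunnadi, G., Narain, O., *Modified inertia Halpern method for split null point problem in Banach spaces*, Stud. Univ. Babeş-Bolyai Math., **69**(2024), 613–637.

[2] Baillon, J.-B., Bruck, R.E., Reich, S., *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math., **4**(1978), 1–9.

[3] Bargetz, C., Medjic, E., *On the rate of convergence of iterated Bregman projections and of the alternating algorithm*, arXiv:1905.00605.

[4] Brézis, H., Lions, P.-L., *Produits infinis de résolvantes*, Israel J. Math., **29**(1978), 329–345.

[5] Byrne, C., Censor, Y., Gibali, A., Reich, S., *The split common null point problem*, J. Nonlinear Convex Anal., **13**(2012), 759–775.

[6] Colliander, J., Keel, M., Staffilani, G., Takaoka, H., Tao, T., *Transfer of energy to high frequencies in the cubic defocusing nonlinear Schrödinger equation*, Invent. Math., **181**(2010), 39–113.

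[7] Güler, O., *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29**(1991), 403–419.

[8] Hundal, H.S., *An alternating projection that does not converge in norm*, Nonlinear Anal., **57**(2004), 35–61.

[9] Jones, L.K., *On a conjecture of Huber concerning the convergence of projection pursuit regression*, Ann. Statist., **15**(1987), 880–882.

[10] Kamimura, S., Kohsaka, F., Takahashi, W., *Weak and strong convergence theorems for maximal monotone operators in a Banach space*, Set-Valued Anal., **12**(2004), 417–429.

[11] Kamimura, S., Takahashi, W., *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim., **13**(2002), 938–945.

[12] Lax, P.D., Phillips, R.S., *Scattering Theory*, Academic Press, New York, 1967.

[13] Manley, J.M., Rowe, H.E., *Some general properties of nonlinear elements. Part I. General energy relations*, Proc. IRE, **44**(1956), 904–913.

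[14] Schöpfer, F., Louis, A.K., Schuster, T., *Nonlinear iterative methods for linear ill-posed problems in Banach spaces*, Inverse Problems, **22**(2006), 311–329.

[15] Tao, T., *Finite time blowup for an averaged three-dimensional Navier–Stokes equation*, J. Amer. Math. Soc., **29**(2016), 601–674.
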